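# The Core of Participatory Budgeting with Complementary Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting (PB), the value of a project often depends on which other projects are funded. A standard model splits the projects into interaction sets, common to all voters, and lets utilities add up across the sets. We ask which interactions guarantee an outcome in the core, when a slack of one interaction set is allowed.

The answer is: exactly the complementary ones. If utilities are monotone and supermodular within each set, the core up to one interaction set is non-empty for arbitrary costs. Such an outcome can be found in pseudo-polynomial time, or in polynomial time at the price of a factor $1+\varepsilon$ in utility. Conversely, every monotone interaction that is not supermodular gives three-voter elections with no such outcome. For complements we also give a polynomial-time method for full justified representation up to one set. If voters may use different partitions, the first guarantee can be unattainable and the second is NP-hard to attain.

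## 1 Introduction

Participatory budgeting lets residents decide which public projects receive a limited budget. A central requirement is proportionality: a group of voters should be served about as well as it could serve itself with its share of the money. Extended and full justified representation (EJR and FJR) impose this for groups with a common utility target. The *core* imposes it for all groups.

Most guarantees of this kind assume additive utilities. Consider, however, a town that plans several cycle routes, each made of segments. A commuter benefits from a route only if all the segments she needs are built, and different commuters need different segments. The segments are *complements*. A method that evaluates them one at a time may see no value in any of them.

Fairstein, Meir and Gal [4] studied proportionality when projects are partitioned into such interaction sets. They proposed a polynomial-time method for substitutes, and showed that it fails for complements. For general interactions they proposed PIES, which targets a version of EJR up to one interaction set (EJRI-z) and takes time exponential in the size of the largest set. They asked what can be done in polynomial time beyond substitutes, and whether voters can be allowed their own partitions. We show that, for the core, complements are the well-behaved case.

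**Our contribution.** Except in the last item, all voters share one partition.

- Under complementary interactions, the core up to one interaction set is non-empty (Theorem 1). The added set may be any set of the partition. If each voter counts her completed packages, at most one per set, the exact core is non-empty (Corollary 1).
- Under complementary interactions, FJR up to one set *that meets the group's proposal* is attainable (Theorem 2). This implies EJRI-z.
- The second guarantee can be attained in polynomial time for sets of any size. The first can be attained in pseudo-polynomial time, or in polynomial time up to a factor $1+\varepsilon$ (Theorem 3).
- Theorem 1 fails for every interaction that is not complementary, even if any fixed number of sets may be added (Theorem 4).
- If the slack is one project, or if voters have their own partitions, the core guarantee can fail and the FJR guarantee is NP-hard to attain, even for complements (Proposition 4).

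### 1.1 Related Work

**Proportionality with additive utilities.** Peters, Pierczyński and Skowron [13] showed that Equal Shares satisfies EJR up to one project. Finding an FJR outcome is NP-hard [1]. Neoh and Teh [12] obtain FJR up to one project in polynomial time, by extending the Residual-Budget Greedy rule of Teh, which builds on work of Ai. Our Theorem 2 extends their method from projects to bundles.

Becker, Greger and Peters [2] proved that approval-based committee elections have a non-empty core, using an objective called harmonic entropy. Skowron [15] extended existence to additive PB, with slack equal to a voter's largest utility for a project. These are the closest works, and with singleton sets Theorem 1 contains both existence results. From [2] we take the plan of optimizing over outcomes and payments together, with one argument for adding and one for deleting. Our rates correspond to their water levels. From [15] we take the cost penalty and the convexity-and-telescoping estimate, and we follow its step of raising payments before a deletion.

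**Project interactions in PB.** The partition model is due to Jain, Sornat and Talmon [8], who studied welfare maximization; see also [5]. For arbitrary monotone utilities, FJR is attainable in exponential time [13], and core outcomes exist if the shares of deviating groups are cut by a constant factor [9, 16]. With full shares and one added project, Munagala et al. [11] approximate the core within a constant factor for submodular utilities. They also show that some loss is necessary there, and that no bounded factor is possible for general monotone utilities. Theorem 1 loses no factor in shares or in utilities.

**Interactions outside of PB.** For indivisible private goods, gross substitutes form a maximal domain for the existence of equilibrium [7]. Our characterization is of a similar kind, with complements in that role. Our use of tight sets is familiar from convex games [14], and nonlinear personal charges appear in cost share equilibria [10].

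## 2 Preliminaries

An election consists of:

- a set $P$ of $m$ projects with positive costs, where $cost(X)=\sum_{p\in X}cost(p)$;
- a partition $\mathcal Z$ of $P$ into $k$ *interaction sets*;
- a budget $L>0$ and a set $V$ of $n$ voters, each with *share* $b=L/n$;
- a utility function $u_i:2^P\to\mathbb R_{\ge0}$ for each voter $i$.

An outcome $W\subseteq P$ is *feasible* if $cost(W)\le L$. A non-empty group $S\subseteq V$ *affords* $T\subseteq P$ if $cost(T)\le|S|b$.

**Utilities.** Each $u_i$ is non-decreasing, has $u_i(\varnothing)=0$, and satisfies $u_i(X)=\sum_{Z\in\mathcal Z}u_i(X\cap Z)$. Write $u_i(D|X)=u_i(X\cup D)-u_i(X)$. Then

$$u_i(D|X)=\sum_{Z\in\mathcal Z}u_i(D\cap Z\,|\,X\cap Z).\tag{1}$$

Interactions are *complementary* if every $u_i$ is supermodular, that is,

$$u_i(D|X)\le u_i(D|Y)\quad\text{whenever }X\subseteq Y\text{ and }D\cap Y=\varnothing.\tag{2}$$

**Fact 1.** *If $u$ is non-decreasing and supermodular, and $\varphi$ is convex and non-decreasing, then $\varphi\circ u$ is supermodular.*

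Indeed, adding $D$ to $Y$ rather than to $X$ moves the argument of $\varphi$ by at least as much, from a starting point that is at least as high.

In the *counting model* of [4, 8], voter $i$ approves a set $A_i$ and has utility $u_i(X)=\sum_Z f_{iZ}(|Z\cap A_i\cap X|)$. The interaction functions $f_{iZ}$ are non-decreasing and vanish at $0$. By Fact 1, convex interaction functions give complementary interactions.

For statements about running time, costs, $L$ and utilities are integers written in binary, and each $u_i$ is given by a value oracle.

## 3 Aggregation Algorithms

**The Ladder Rule.** This rule scores every set $W\subseteq P$, feasible or not. Fix $W$ and a voter, whose index we omit.

Let $\delta_1\ge\dots\ge\delta_k$ be the values $u(Z|W)$, $Z\in\mathcal Z$, in sorted order, and let $\delta_\ell=0$ for $\ell>k$. Her *ladder* is

$$x_0=u(W),\qquad x_\ell=x_{\ell-1}+\delta_\ell .$$

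Thus $x_\ell$ is the most she can get by adding at most $\ell$ interaction sets to $W$. She is *saturated* if $\delta_1=0$, or equivalently $u(W)=u(P)$.

A *tariff* at $W$ is a continuous, piecewise linear, convex, non-decreasing function $h:[0,x_0]\to[0,b]$. We read $h(y)$ as her charge for utility $y$. Its *rate function* is

$$r(v)=\max_{0\le y\le x_0}\frac{b-h(y)}{v-y}\qquad(v>x_0).$$

So $r(v)$ is the least number satisfying

$$b\le h(y)+r(v)(v-y)\qquad\text{for all }y\in[0,x_0].\tag{3}$$

At this price per unit, moving from any level $y$ to level $v$ would use up her share. As a maximum of non-negative, convex, non-increasing functions, $r$ has these three properties too.

For $\ell\ge1$ put $t_\ell=r(x_\ell)$, or $t_\ell=0$ if she is saturated. Her *deficit* is $E=\sum_{\ell=1}^k\delta_\ell t_\ell$.

**Definition 1.** A *state* is a set $W$ with a tariff $h_i$ for each voter, such that

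$$\sum_i h_i(u_i(X))\le cost(X)\quad\text{for all }X\subseteq W,\tag{S1}$$

$$\sum_i t_{i2}\,u_i(D|W)\le cost(D)\quad\text{for all }D\subseteq P\setminus W.\tag{S2}$$

Its *potential* is $cost(W)+\sum_iE_i$. Let $\Phi(W)$ be the least potential of a state on $W$, or $\infty$ if there is none. The Ladder Rule returns a set of largest cardinality among the minimizers of $\Phi$.

Taking $X=\varnothing$ in (S1) gives $h_i(0)=0$. Hence $t_{i\ell}\ge b/x_{i\ell}$ for unsaturated voters. The set $P$ with zero tariffs is a state, so $\Phi(P)=cost(P)$.

The least potential is attained, because it is the value of a linear program. For each unsaturated voter take variables $\tau_{i1},\dots,\tau_{i,k+1}\ge0$ and the tariff

$$H_i(y)=\max\Big\{0,\ \max_\ell\big(b-\tau_{i\ell}(x_{i\ell}-y)\big)\Big\}.\tag{4}$$

For saturated voters put $H_i=0$ and $\tau_{i\ell}=0$. The program $\mathrm{LP}(W)$ minimizes $cost(W)+\sum_{i,\ell}\delta_{i\ell}\tau_{i\ell}$ subject to (S1) for the $H_i$, and (S2) with $\tau_{i2}$ in place of $t_{i2}$. Expanding the maxima gives finitely many linear inequalities. A state yields the solution $\tau=t$, since then $H_i\le h_i$ by (3). Conversely, a solution yields a state with tariffs $H_i$ and $t\le\tau$.

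**The Descending Rule.** This rule takes integer utilities and complementary interactions. It starts with $W=\varnothing$ and gives each voter money $b_i=b$. It then runs through the levels $\beta=U,U-1,\dots,1$, where $U=\max_iu_i(P)$. The *offer* of voter $i$ for the set $Z$ is

$$o_{iZ}=\frac{b_i}{\beta-u_i(W)}\quad\text{if }u_i(W)<\beta\text{ and }u_i(W\cup Z)\le\beta,$$

and $0$ otherwise. As long as some $Z$ has a non-empty $D\subseteq Z\setminus W$ with $\sum_io_{iZ}u_i(D|W)\ge cost(D)$, the rule makes a purchase in $Z$:

1. Start from rates $\rho_i=0$ and raise them to $o_{iZ}$, one voter after another.
2. Stop as soon as some non-empty $D\subseteq Z\setminus W$ has $\sum_i\rho_iu_i(D|W)=cost(D)$.
3. Charge each voter $\rho_iu_i(D|W)$ and add this $D$ to $W$.

By the stopping condition, just before $D$ is added we have

$$\sum_i\rho_iu_i(Y|W)\le cost(Y)\quad\text{for all }Y\subseteq D.\tag{5}$$

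**Example 1.** We use the instance on which the method for substitutes of [4] fails. There are three voters and $L=3$. Two projects of cost $1.5$ form one set, worth $10$ to everyone if both are funded and $0$ otherwise. Each voter also has a personal project of cost $1$ and value $1$.

The pair, with tariffs $h_i(y)=y/11$, is a state of potential $3+3/11$. The bound $t_{i\ell}\ge1/x_{i\ell}$ shows that no state does better, and that only the empty set ties. So the Ladder Rule funds the pair. The Descending Rule buys the pair at level $10$.

## 4 Proportionality

### 4.1 Proportionality with Additive Utilities

A feasible outcome $W$ is in the *core* if, whenever $S$ affords $T$, some $i\in S$ has $u_i(W)\ge u_i(T)$. It satisfies *FJR* if the same holds with $u_i(T)$ replaced by $\min_{j\in S}u_j(T)$.

The core can be empty for additive utilities and unit costs [3, 13]. Take $L=3$ and two triples of voters. Each triple has three projects of its own, which its members value by the cyclic shifts of $(2,1,0)$. Some triple gets at most one of its projects, and two of its members then afford a project that both prefer. For this reason one allows a voter to add a project before she compares outcomes.

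### 4.2 Proportionality with Interactions

Following [4], we let her add an interaction set. Section 5.3 shows that one project would not be enough.

**Definition 2 (core-z).** A feasible $W$ is in the *core up to one interaction set* if, whenever $S$ affords $T$, some $i\in S$ has $u_i(W)\ge u_i(T)$, or has $u_i(W\cup Z)>u_i(T)$ for some $Z\in\mathcal Z$.

**Definition 3 (FJR-z).** A feasible $W$ satisfies *FJR up to one interaction set* if, whenever $S$ affords $T$ and $\beta=\min_{j\in S}u_j(T)$, some $i\in S$ has $u_i(W)\ge\beta$, or has $u_i(W\cup Z)>\beta$ for some $Z\in\mathcal Z$ with $Z\cap T\ne\varnothing$.

EJRI-z has the form of Definition 3 with a target $\alpha(T)$, built from the smallest marginal utilities in $S$. Summing marginals gives $\alpha(T)\le\beta$, so FJR-z implies EJRI-z. Definition 2 does not require $Z$ to meet $T$, so we treat the two definitions separately.

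### 4.3 Proportionality of the Ladder Rule

**Theorem 1.** *Under complementary interactions, the Ladder Rule returns a feasible outcome in the core-z.*

Call a state *stable* if

$$\sum_it_{i1}u_i(D|W)<cost(D)\quad\text{for every non-empty }D\subseteq P\setminus W.$$

We show that no group can object to a stable state, that an unstable state can be enlarged, and that a stable state over budget can be improved.

**Proposition 1.** *Consider a stable state and $\gamma\ge1$. If every member of a non-empty group $S$ has $u_i(T)>x_{i0}$ and $u_i(T)\ge\gamma x_{i1}$, then $cost(T)>\gamma|S|b$.*

*Proof.* Let $X=T\cap W$ and $D=T\setminus W$. The members of $S$ are unsaturated, and $D\neq\varnothing$. By (2), $u_i(D|W)\ge u_i(T)-u_i(X)$. Using (3) and $t_{i1}x_{i1}\ge b$, each $i\in S$ satisfies

$$h_i(u_i(X))+t_{i1}u_i(D|W)\ \ge\ h_i(u_i(X))+t_{i1}\big(x_{i1}-u_i(X)\big)+(\gamma-1)t_{i1}x_{i1}\ \ge\ \gamma b.$$

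By (S1) and stability, the left sides sum to less than $cost(X)+cost(D)$. ∎

The other two steps rest on two observations.

First, let $W^+=W\cup D$ with $D\subseteq Z\setminus W$ for one set $Z$, and mark quantities at $W^+$ by a plus. Each voter's ladders interlace:

$$x_\ell\le x_\ell^+\le x_{\ell+1}\ \ (\ell\ge0),\qquad\delta_{\ell+1}\le\delta_\ell^+\le\delta_\ell\ \ (\ell\ge1),\qquad x_k^+=x_k.\tag{6}$$

The first part holds because $W\subseteq W^+\subseteq W\cup Z$. The second holds because one of the sorted values weakly decreases and the others are unchanged. Both $x_k$ and $x_k^+$ equal $u(P)$.

Second, let $g$ be convex and non-increasing on $[v,v']$, let $y\in[v,v']$, and let $\omega\ge v'-v$. Then

$$\omega\,g(y)\le\big(\omega-(y-v)\big)g(v)+(y-v)\,g(v').\tag{7}$$

This follows from $\omega(g(v)-g(y))\ge(v'-v)(g(v)-g(y))\ge(y-v)(g(v)-g(v'))$.

**Lemma 1.** *Let $W^+$ be as above. Fix a voter with tariff $h$ at $W$, let $a=u(D|W)$, and let $t_2\le\rho\le t_1$. She has a tariff $h^+$ at $W^+$ such that*

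*(i) $h^+(y+z)\le h(y)+\rho z$ for all $y\in[0,x_0]$ and $z\in[0,a]$;*

*(ii) $t_2^+\le t_2$;*

*(iii) $E^+\le E-\rho a$.*

*Proof.* If she is saturated at $W^+$, take $h^+=0$. Then (i) and (ii) are clear, and (iii) holds since $E\ge\delta_1t_1\ge a\rho$.

Otherwise $\delta_1\ge\delta_1^+>0$. Put $e_\ell=x_\ell^+-x_\ell\ge0$. Then $e_0=a$, $e_k=0$ and $\delta_\ell^+-e_\ell=\delta_\ell-e_{\ell-1}$. By (6) we may apply (7) to $r$ on $[x_\ell,x_{\ell+1}]$ with $\omega=\delta_\ell^+$. This gives

$$\delta_\ell^+\,r(x_\ell^+)\le(\delta_\ell-e_{\ell-1})t_\ell+e_\ell t_{\ell+1}\qquad(1\le\ell\le k).\tag{8}$$

Set $\tau_\ell=r(x_\ell^+)$ for $2\le\ell\le k+1$, and define $\tau_1$ by

$$\delta_1^+\tau_1=\delta_1t_1+e_1t_2-\rho a.\tag{9}$$

Let $\mu=e_1/\delta_1^+$. It lies in $[0,1]$, since $\delta_1^+-e_1=\delta_1-a\ge0$. From $\rho\le t_1$ and (8) we get

$$\tau_1\ge(1-\mu)t_1+\mu t_2\ge r(x_1^+).\tag{10}$$

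Define $h^+$ by formula (4), with these $\tau_\ell$ and the ladder $x^+$. It is a tariff with $t_\ell^+\le\tau_\ell$. Part (ii) follows from $x_2^+\ge x_2$. For (iii), add (9) to the inequalities (8) for $\ell\ge2$. The terms with $e_\ell$ cancel, leaving $E^+\le E-\rho a$.

For (i) we must show, for every $\ell$, that

$$b-h(y)\le\tau_\ell(x_\ell^+-y-z)+\rho z.\tag{11}$$

At $z=0$ this follows from (3), because $\tau_\ell\ge r(x_\ell^+)$. For $\ell\ge2$ we have $\tau_\ell\le t_2\le\rho$, so the right side is non-decreasing in $z$.

For $\ell=1$ the right side is affine in $z$, so it remains to check $z=a$. Put $s=x_0-y\ge0$. By (9), the right side then equals $\delta_1t_1+e_1t_2+\tau_1s$. Averaging (3) at $x_1$ and $x_2$, and then using $t_2\le t_1$ and (10), gives

$$b-h(y)\le(1-\mu)t_1(\delta_1+s)+\mu t_2(\delta_1+\delta_2+s)\le\delta_1t_1+\mu\delta_2t_2+\tau_1s.$$

Finally, $\mu\delta_2\le\mu\delta_1^+=e_1$ by (6). ∎

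**Proposition 2.** *If a state on $W$ is not stable, there is a state on a strict superset of $W$ whose potential is no larger.*

*Proof.* For $\theta\in[0,1]$ put $\rho_i=t_{i2}+\theta(t_{i1}-t_{i2})$. Take the largest $\theta$ such that

$$\sum_i\rho_iu_i(Y|W)\le cost(Y)\quad\text{for all }Y\subseteq P\setminus W.\tag{12}$$

The value $\theta=0$ qualifies by (S2). Some non-empty $D$ satisfies (12) with equality: by maximality if $\theta<1$, and by instability if $\theta=1$. By (1), each $D\cap Z$ then also gives equality, so we may assume that $D$ lies in one interaction set.

Let $W^+=W\cup D$ and apply Lemma 1 to every voter. By (iii), the deficits fall in total by at least $cost(D)$, so the potential does not rise.

For (S1), let $X\subseteq W$ and $Y\subseteq D$. By (2), $u_i(X\cup Y)\le u_i(X)+u_i(Y|W)$. Tariffs are non-decreasing, so (i) gives

$$\sum_ih_i^+(u_i(X\cup Y))\le\sum_ih_i(u_i(X))+\sum_i\rho_iu_i(Y|W)\le cost(X)+cost(Y).$$

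For (S2), let $Y\subseteq P\setminus W^+$. By (ii), $t_{i2}^+\le\rho_i$. Since (12) is an equality for $D$,

$$\sum_it_{i2}^+u_i(Y|W^+)\le\sum_i\rho_i\big(u_i(D\cup Y|W)-u_i(D|W)\big)\le cost(Y).\qquad∎$$

**Lemma 2.** *Let $W^-=W\setminus D$ with $D\subseteq W\cap Z$ for one set $Z$. Fix a voter with $a=u(D|W^-)>0$, whose tariff at $W$ equals $b-\sigma(x_0-y)$ on $[x_0-a,x_0]$. Restrict it to $[0,x_0-a]$ to get a tariff at $W^-$. Then $E^-\le E+\sigma a$ and $t_2^-\le\sigma$. If she is unsaturated at $W$, then also $t_2^-\le t_1$.*

*Proof.* Let $g$ be the rate function of the restricted tariff, defined on $(x_0-a,\infty)$. We have $g\le r$ on $(x_0,\infty)$. By convexity, $h(y)\ge b-\sigma(x_0-y)$ on all of $[0,x_0]$, so $g(x_0)\le\sigma$.

Applying (6) to $W^-$ and $W$ gives $x_{\ell-1}\le x_\ell^-\le x_\ell$ and $\delta_\ell^-\ge\delta_\ell$. Hence $t_2^-\le g(x_1)\le g(x_0)$, which proves both bounds on $t_2^-$.

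Put $e_\ell=x_\ell-x_\ell^-$, so that $e_0=a$ and $e_k=0$. Apply (7) on $[x_{\ell-1},x_\ell]$ with $\omega=\delta_\ell^-$:

$$\delta_\ell^-g(x_\ell^-)\le e_{\ell-1}g(x_{\ell-1})+(\delta_\ell-e_\ell)g(x_\ell).$$

Summing over $\ell=1,\dots,k$ gives $E^-\le a\,g(x_0)+\sum_\ell\delta_\ell g(x_\ell)\le\sigma a+E$. ∎

**Proposition 3.** *If a state on $W$ is stable and $cost(W)>L$, there is a state whose potential is smaller by at least $(cost(W)-L)/k$.*

*Proof.* **Raising the tariffs.** Consider all choices of $c_i\in[0,b]$ and $\sigma_i\ge0$ for which the tariffs

$$\hat h_i(y)=\max\{h_i(y),\ c_i-\sigma_i(x_{i0}-y)\}$$

satisfy (S1). These choices form a polyhedron that contains the origin. Maximize $\sum_ic_i$ over it, and subject to this minimize $\sum_i\sigma_i$. Raising a tariff can only lower its rates. So $(W,\hat h)$ is a stable state whose potential is no larger, and we work with it from now on.

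Call $X\subseteq W$ *tight* if it satisfies (S1) with equality. The slack in (S1) is non-negative, and it is submodular by Fact 1. So a union of tight sets is tight. The empty set is tight, and hence there is a tight set $X^*$ containing all others. Put $y_i^*=u_i(X^*)$.

**Claim.** If $y_i^*<x_{i0}$, then $\hat h_i(y)=b-\sigma_i(x_{i0}-y)$ on $[y_i^*,x_{i0}]$.

Every tight set gives $i$ utility at most $y_i^*$. Thus (S1) survives any small enough change of $(c_i,\sigma_i)$ that does not raise $\hat h_i$ on $[0,y_i^*]$.

Suppose $c_i<b$. Increase $\sigma_i$ by a small $\eta>0$ and $c_i$ by $\eta(x_{i0}-y_i^*)$. The line changes by $\eta(y-y_i^*)$, so this change is allowed, contradicting maximality. Hence $c_i=b$.

Now $\psi(y)=h_i(y)-b+\sigma_i(x_{i0}-y)$ is convex, with $\psi(x_{i0})\le0$. Suppose $\psi(y_i^*)>0$. Then $\sigma_i>0$, and convexity gives $\psi\ge\psi(y_i^*)$ on $[0,y_i^*]$. So $\sigma_i$ can be lowered slightly without changing $\hat h_i$ there, contradicting minimality. Therefore $\psi\le0$ at both ends of $[y_i^*,x_{i0}]$, and so on the whole interval. This proves the claim.

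**Choosing what to delete.** Let $F=W\setminus X^*$. For every voter and every $Y\subseteq F$,

$$\hat h_i(u_i(X^*\cup Y))=\hat h_i(y_i^*)+\sigma_iu_i(Y|X^*).$$

This follows from the claim if $y_i^*<x_{i0}$, and otherwise $u_i(Y|X^*)=0$. Since $X^*$ is tight, (S1) yields

$$\sum_i\sigma_iu_i(Y|X^*)\le cost(Y)\quad\text{for all }Y\subseteq F.\tag{13}$$

For $Y=F$, the slack in (13) is $cost(W)-\sum_i\hat h_i(x_{i0})\ge cost(W)-L$. By (1), some $D=F\cap Z$ has slack at least $(cost(W)-L)/k$.

Let $W^-=W\setminus D$, restrict all tariffs, and put $a_i=u_i(D|W^-)$. Since $W^-\cap Z=X^*\cap Z$, we have $u_i(Y|W^-)=u_i(Y|X^*)$ for $Y\subseteq D$.

If $a_i=0$, the voter's ladder and tariff are unchanged. If $a_i>0$, then $y_i^*\le u_i(W^-)<x_{i0}$, so Lemma 2 applies by the claim. The potential therefore falls by at least $cost(D)-\sum_i\sigma_ia_i$, which is the slack of $D$.

**The result is a state.** Condition (S1) is inherited. For (S2), take $Y_1\subseteq D$ and $Y_2\subseteq P\setminus W$. By (2),

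$$u_i(Y_1\cup Y_2|W^-)\le u_i(Y_1|X^*)+u_i(Y_2|W).$$

The first term is positive only if $a_i>0$, and then $t_{i2}^-\le\sigma_i$. The second is positive only if $i$ is unsaturated at $W$, and then $t_{i2}^-\le t_{i1}$. Multiply by $t_{i2}^-$ and sum over the voters. By (13) and stability, the total is at most $cost(Y_1)+cost(Y_2)$. ∎

*Proof of Theorem 1.* Let $W$ be the output, and take a state of potential $\Phi(W)$. It is stable by Proposition 2, since no larger set minimizes $\Phi$. Then $cost(W)\le L$ by Proposition 3. A violation of Definition 2 would give $u_i(T)>x_{i0}$ and $u_i(T)\ge x_{i1}$ for all $i\in S$. By Proposition 1 with $\gamma=1$, such a group does not afford $T$. ∎

Two points distinguish this proof from the additive proofs in [2, 15]. Charges are attached to utility levels rather than to projects. Their convexity preserves supermodularity, which gives one set $X^*$ that serves all voters. Also, the steps of the ladder change with $W$. Condition (S2) handles this by ensuring that a bundle is never added at a rate below $t_2$, as Lemma 1 requires.

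In the cycle-route example the slack disappears. A voter has *package utilities* if she names at most one non-empty package inside each interaction set, and her utility is the number of her packages that are fully funded. Packages of different voters may overlap in any way.

**Corollary 1.** *With package utilities and arbitrary costs, the core is non-empty.*

*Proof.* These utilities are supermodular and integral, and one set adds at most $1$. So $u_i(W\cup Z)>u_i(T)$ implies $u_i(W)\ge u_i(T)$. ∎

### 4.4 Proportionality of the Descending Rule

**Theorem 2.** *Under complementary interactions with integer utilities, the Descending Rule satisfies FJR-z.*

*Proof.* A voter with $\rho_i>0$ has $u_i(D|W)\le\beta-u_i(W)$, so she pays at most $b_i$. Every purchase is paid in full, so the outcome is feasible.

Suppose that $S$ and $T$ violate Definition 3 with target $\beta$. Then $1\le\beta\le U$. Let $W$ and $b_i$ be the selection and the remaining money at the end of level $\beta$. By monotonicity, each $i\in S$ has $u_i(W)<\beta$, and has $u_i(W\cup Z)\le\beta$ for every $Z$ that meets $T$. Her offer for these sets is therefore $q_i=b_i/(\beta-u_i(W))$.

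Until this moment, consider the ratio of her money to her distance from the current level. Lowering the level does not decrease it. Neither does buying utility at a rate no higher than the ratio. So she has always paid at rates at most $q_i$.

Let $D_1,D_2,\dots$ be the purchases so far, with rates $\rho_{ij}$, and let $W_j$ be the selection just before $D_j$. Put

$$a_{ij}=u_i(D_j|W_j),\qquad a'_{ij}=u_i(T\cap D_j|W_j)\le a_{ij}.$$

Then $\sum_ja_{ij}=u_i(W)$, and $\sum_ja'_{ij}\ge u_i(T\cap W)$ by (2). For $i\in S$ it follows that

$$b=b_i+\sum_j\rho_{ij}a_{ij}\le\sum_j\rho_{ij}a'_{ij}+q_i\big(\beta-u_i(T\cap W)\big)\le\sum_j\rho_{ij}a'_{ij}+q_i\,u_i(T\setminus W|W).$$

The last step uses $\beta\le u_i(T)$ and (2). Summing over $S$ and applying (5) to each $T\cap D_j$ gives

$$cost(T)\le|S|b\le cost(T\cap W)+\sum_{i\in S}q_i\,u_i(T\setminus W|W).$$

The set $T\setminus W$ is non-empty. By (1), the offers cover the cost of some non-empty $(T\setminus W)\cap Z$. So level $\beta$ had not ended, a contradiction. ∎

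## 5 Worst-Case Analysis

### 5.1 Running Time

**Theorem 3.** *Assume complementary interactions.*

*(a) An outcome in the core-z can be found in time polynomial in the input size and the value of $L$. In particular, this is polynomial time for unit costs.*

*(b) For rational $\varepsilon>0$, one can find in time polynomial in the input size and $1/\varepsilon$ a feasible $W$ with the following property. Whenever $S$ affords $T$, some $i\in S$ has $u_i(T)\le(1+\varepsilon)\max_Zu_i(W\cup Z)$.*

*(c) The Descending Rule can be implemented in polynomial time.*

*Proof.* We use two results from [6]. A rational submodular function given by an oracle can be minimized in polynomial time. A linear function can be optimized in polynomial time over a polyhedron whose inequalities have polynomial encoding length and can be separated in polynomial time. By forcing one element at a time, we can also minimize over non-empty sets and find the largest minimizer.

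(a) Discard projects that cost more than $L$. No group affords them, and restoring them only increases $u_i(W\cup Z)$. Start from $W=P$, so that $\Phi(W)\le mL$, and repeat:

1. Solve $\mathrm{LP}(W)$ to get a state of potential $\Phi(W)$.
2. If it is unstable, move to the set $W^+$ of Proposition 2.
3. Otherwise, if $cost(W)>L$, move to the set $W^-$ of Proposition 3.
4. Otherwise return $W$.

The output is in the core-z by Proposition 1. The value $\Phi(W)\ge0$ never rises, and each deletion lowers it by at least $1/k$. So there are at most $kmL$ deletions, each followed by at most $m$ additions.

Each iteration takes polynomial time. The programs to solve are $\mathrm{LP}(W)$, the program for $\theta$, and the two programs for $(c,\sigma)$. At any point that obeys the variable bounds, the slack in (S1), (S2) or (12) is submodular, by (2) and Fact 1. Minimizing it finds a violated set if there is one, and the active affine pieces of the tariffs give a violated linear inequality. The stability test and the sets $D$ and $X^*$ also come from submodular minimization. The maximum that defines a rate is attained at a breakpoint or an endpoint of the tariff. Only the set $W$ passes to the next iteration, so encoding lengths do not accumulate.

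(b) After the same discarding, run the procedure with budget $L'=L/(1+\varepsilon)$ and shares $L'/n$. Stop at the first stable state with $cost(W)\le L$. Each deletion lowers $\Phi$ by at least $(L-L')/k$, so there are at most $km(1+1/\varepsilon)$ deletions. Proposition 1 with $\gamma=1+\varepsilon$ gives the guarantee.

(c) There are at most $m$ purchases. Between purchases, the thresholds $u_i(W)+1$ and $u_i(W\cup Z)$ cut the levels into $O(nk)$ intervals. On each interval all offers are non-increasing in $\beta$. Binary search with submodular minimization therefore finds the next level with a purchase. The stopping rate is found by a linear program in one variable.

In a purchase, all voters but one pay at rate $0$ or $o_{iZ}$, and the remaining voter pays the rest of $cost(D)$. So the new vector $(b_i)$ is an affine function of the old one, with coefficients whose length is polynomial in the input size. A composition of at most $m$ such maps has polynomial encoding length. ∎

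### 5.2 Interactions Other Than Complements

Let $g:2^Q\to\mathbb R_{\ge0}$ be non-decreasing, with $Q$ finite and $g(\varnothing)=0$. A voter *uses* $g$ on a set $Z$ if her utility there is $g$ applied to a copy of $Q$ inside $Z$.

**Theorem 4.** *Suppose $g$ is not supermodular. There is $\gamma>1$ such that for every $d$ there is a three-voter election with the following properties. On each interaction set, each voter uses $g$ or has zero utility. For every feasible $W$, some group $S$ affords a set $T$ with*

$$u_i(T)>\gamma\,u_i(W\cup Z_1\cup\dots\cup Z_d)\quad\text{for all }i\in S\text{ and all }Z_1,\dots,Z_d\in\mathcal Z.$$

*Proof.* We repeat the familiar triangle example from covering games many times. Since $g$ is not supermodular, there are $R\subseteq Q$ and distinct $p,p'\in Q\setminus R$ such that

$$\alpha=g(\{p\}|R),\qquad\alpha'=g(\{p'\}|R),\qquad\kappa=g(\{p,p'\}|R)$$

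satisfy $\Delta:=\alpha+\alpha'-\kappa>0$. Monotonicity gives $\kappa\ge\max(\alpha,\alpha')>0$. Let $B\subseteq Q$ be inclusion-minimal with $\nu:=g(B)>0$. Put $\eta=\Delta/27$, take an integer $N\ge\nu/\eta$, and let $L=3\kappa N$. There are two kinds of sets.

- There are $N$ *shared* sets. Each consists of a copy of $Q\setminus\{p,p'\}$ and projects $p_1,p_2,p_3$ of cost $\kappa$. Voter $i$ uses $g$ with $p_i,p_{i+1}$ in the roles of $p,p'$, with indices modulo $3$. The copy of $R$ costs at most $\eta$ in total.
- Each voter has $\lceil L/\nu\rceil$ *private* sets. Each is a copy of $Q$ on which she uses $g$ and the others have zero utility. The copy of $B$ costs $\nu$ in total.

All remaining projects cost more than $L$.

Let $W$ be feasible. In a private set, utility minus cost is at most $0$. In a shared set, total utility minus cost is at most $3g(R)$ plus $0$, $\Delta$, $\Delta$ or $0$, according as $0$, $1$, $2$ or $3$ of the $p_i$ are funded. With $M=N(\kappa+g(R))$, this gives

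$$\sum_iu_i(W)\le3M+N\Delta.\tag{14}$$

Put $w_i=u_i(W)+\eta N$. We show that some group can give each of its members at least $w_i$.

A single voter can buy all shared copies of $R$ and spend the rest on private copies of $B$. She gets at least $M-2\eta N$. So we may assume that $w_i>M-2\eta N$ for all $i$.

Let $S$ consist of the two voters with the lowest utility. By (14),

$$\sum_{i\in S}w_i\le2M+\tfrac23N\Delta+2\eta N.$$

In every shared set they buy $R$ and the project $p_j$ that both of them use, for at most $N(\kappa+\eta)$ in total. This gives them utilities $s_i\le M$ with sum $2M-\kappa N+N\Delta$. Voter $i$ then reaches $w_i$ with private purchases that cost at most

$$\max(0,w_i-s_i)+\nu\le w_i-s_i+3\eta N.$$

The total cost is at most $2\kappa N-N\Delta/3+9\eta N=2b$, as required.

By (14), $u_i(W)\le CN$ with $C=3\kappa+3g(R)+\Delta$. Adding $d$ sets adds at most $d\,g(Q)$. So $\gamma=1+\eta/(2C)$ works once $N$ is large enough that $\gamma d\,g(Q)<\eta N/2$. ∎

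Theorems 1 and 4 together give the characterization.

**Corollary 2.** *Let $\mathcal G$ be a family of non-decreasing set functions that vanish on $\varnothing$. Consider the elections in which, on each set, each voter uses a member of $\mathcal G$ or has zero utility. All of them have a non-empty core-z if and only if every member of $\mathcal G$ is supermodular. In the counting model with one common interaction function $f$, the core-z is always non-empty if and only if $f$ is convex.*

### 5.3 Smaller Slack and Multiple Partitions

**Proposition 4.** *Consider the counting model with convex interaction functions, changed in one of two ways:*

*(a) in Definitions 2 and 3 a voter may add only one project; or*

*(b) each voter has her own partition, and may add one of her own sets.*

*In each case the relaxed core can be empty, and no polynomial-time rule satisfies the relaxed FJR unless $\mathrm P=\mathrm{NP}$.*

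*Proof.* Start with an additive election with unit costs, an integer budget $L\le m$, and integer utilities bounded by a constant. Its core can be empty (Section 4.1), and finding an FJR outcome in such elections is NP-hard [1]. We build a new election in polynomial time. Each feasible $W$ in it will give a feasible $W'$ in the original, such that a core or FJR violation of $W'$ gives a violation of the corresponding relaxed axiom by $W$.

(a) In the manner of [11], split each project into an interaction set of $L+2$ unit-cost pieces. The set has the project's value if it is complete, and no value otherwise. The budget is $L(L+2)$. Let $W'$ contain the projects with at least $L+1$ funded pieces. Since $(L+1)^2>L(L+2)$, we have $|W'|\le L$. Even with one more piece, voter $i$ gets at most $u_i(W')$. So violations carry over.

(b) Let $U=\max_iu_i(P)\ge1$ and $\eta=1/(2L+2)$. Choose a prime $q\ge2U(2L+1)/\eta$ that is at most twice this bound. Split each project $p$ into $q^2$ pieces of cost $1/q^2$, arranged as the points of the affine plane over $\mathbb F_q$. The budget is $L+\frac12$.

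Replace voter $i$ by $q+1$ copies, one for each direction. A copy partitions the pieces of $p$ into the $q$ lines of her direction. She gets $u_i(\{p\})/q$ for each fully funded line.

Let $W'$ contain the projects with more than a $1-\eta$ fraction of their pieces funded. Since $(L+1)(1-\eta)=L+\frac12$, we have $|W'|\le L$.

Fix $p\notin W'$, and let $\xi$ count the unfunded points on a uniformly random line. Its mean is $\mu\ge\eta q$. Two points lie on exactly one line, so $\mathbb E[\xi(\xi-1)]\le\mu^2$ and $\operatorname{Var}\xi\le\mu$. By Chebyshev's inequality, at most a $1/(\eta q)$ fraction of the lines is fully funded.

Thus the copies of $i$ get on average at most $U/(\eta q)$ from projects outside $W'$. By Markov's inequality, at least a $2L/(2L+1)$ fraction of them get less than $\frac12$ from these projects. Call such copies *ordinary*. One more line adds at most $U/q\le\frac12$, so an ordinary copy stays below $u_i(W')+1$ even after adding a set.

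Suppose $S$ and $T$ give a violation for $W'$. The ordinary copies of the members of $S$ have total share at least

$$\frac{|S|}{n}\cdot\frac{2L}{2L+1}\cdot\Big(L+\frac12\Big)=\frac{|S|L}{n}.$$

So they afford all pieces of $T$, which give each copy of $i$ utility $u_i(T)$. By integrality, her target is at least $u_i(W')+1$. The violation therefore carries over. ∎

## 6 Conclusion and Future Work

With a common partition, complementarity is exactly the condition that guarantees the core up to one interaction set. It also makes FJR-z, and hence EJRI-z, attainable in polynomial time for sets of any size. These guarantees are most informative when each set carries a small part of a voter's utility.

Several questions remain. Our exact algorithm for the core-z is pseudo-polynomial, and we do not know whether polynomial time is possible for costs written in binary. Our hardness results concern FJR, so they do not settle the questions of [4] for the weaker EJRI axioms under arbitrary interactions or individual partitions. Finally, our running-time bounds rely on the ellipsoid method. Combinatorial implementations would make it practical to test the rules on real ballots.
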